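# The minimax rate of demographic inference from the sample frequency spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample frequency spectrum (SFS) is a standard input for methods that reconstruct the size history of a population. Terhorst and Song proved that the minimax error of such methods is at least of order $1/\log s$, where $s$ is the number of independent segregating sites. Their proof uses a bottleneck that deepens as $s$ grows, and they left the optimal rate open. We determine it. For histories with $J$ unknown size changes and sizes in a fixed range, the minimax $L_1$ error from $n\ge 2J+2$ sequences is of order
$$\min\Big\{1,\ \frac1J\log\Big(1+e^{UJ}\Big(\frac{\log n}{s}\Big)^{1/(4J-2)}\Big)\Big\},$$
where $U$ is the largest possible cumulative coalescence rate over the period studied. For $n\le 2J+1$ it is of order one. The constants do not depend on $J$, $n$ or $s$, and no bottleneck is needed. Thus the rate is polynomial for fixed $J$, and consistent estimation has a sharp threshold at $J\sim\sqrt{\log(s/\log n)/(4U)}$. The exponent and the threshold are the same for monotone histories. For the staircase families of Terhorst and Song, we raise the lower bound from $1/\log s$ to a constant.

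## 1. Introduction

Large sequencing studies report allele counts at millions of variable sites. These counts carry information about the past size of the sampled population, and many methods extract it by fitting a history with several epochs to their histogram, the *sample frequency spectrum* (SFS). Anyone who fits such a model needs to know how many epochs the data can support, and how quickly the error falls as sites are added.

Terhorst and Song [17] showed that every SFS-based estimator has worst-case error at least of order $1/\log s$ when $s$ independent segregating sites are observed. Their hard histories pass through a bottleneck whose size is proportional to $1/\log s$, so the model changes with the amount of data. They asked whether this rate is optimal, and noted that a better one might be possible without a bottleneck.

Here we find the minimax error up to constant factors, jointly in the number of sites, the number of sequences and the number of size changes, for population sizes in a fixed range. With $J$ changes the error decays like $s^{-1/(4J-2)}$, but this decay begins only after about $e^{4UJ^2}$ sites have been seen. The number of epochs that can be resolved therefore grows like $\sqrt{\log s}$, with a constant that we identify. A minimum-distance estimator attains the rate.

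Section 2 sets up the model and Section 3 states the results. Section 4 relates them to earlier work. All proofs are in Section 5.

## 2. Preliminaries

We use Kingman's coalescent [10] with infinite-sites mutation and known ancestral alleles. A *history* is a measurable function $\eta:[0,\infty)\to(0,\infty)$ that is bounded and bounded away from zero. Each pair of lineages coalesces at rate $1/\eta(t)$ at time $t$ in the past. Following [12, 2], we rescale time by setting
$$R_\eta(t)=\int_0^t\frac{dx}{\eta(x)},\qquad G_\eta=R_\eta^{-1},\qquad g_\eta=\eta\circ G_\eta .$$
Since $G_\eta(u)=\int_0^u g_\eta$, a history can be specified by giving $g_\eta$.

Write $\mathcal Lf(\lambda)=\int_0^\infty f(u)e^{-\lambda u}du$ and $\lambda_j=j(j+1)/2$. The expected time to the first coalescence among $m$ lineages is
$$c_m^\eta=\mathcal Lg_\eta(\lambda_{m-1}).$$

Let $A_n(u)$ be the number of ancestors at time $u$ of $n$ sequences in the standard coalescent. By [4], the expected length of the branches subtending $b$ of the $n$ sequences is
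$$\gamma^\eta_{n,b}=\sum_{k=2}^{n-b+1}k\,\frac{\binom{n-b-1}{k-2}}{\binom{n-1}{k-1}}\int_0^\infty g_\eta(u)\,\mathbb P(A_n(u)=k)\,du,\qquad 1\le b\le n-1. \tag{1}$$
Put $L_n^\eta=\sum_b\gamma_{n,b}^\eta$ and $H_{n-1}=\sum_{b=1}^{n-1}1/b$. The right side of (1) is linear and increasing in $g_\eta$, and equals $2/b$ when $g_\eta\equiv1$. Hence, if $A\le\eta\le B$,
$$2A/b\le\gamma_{n,b}^\eta\le 2B/b,\qquad 2AH_{n-1}\le L_n^\eta\le 2BH_{n-1}. \tag{2}$$

The expected SFS is the probability vector $\xi^\eta_{n,b}=\gamma_{n,b}^\eta/L_n^\eta$. The data are $s$ independent draws from it, with empirical distribution $\hat\xi_{n,b}$. As in [17], we fix a horizon $T$ and use the loss $\|\eta-\zeta\|_{1,T}=\int_0^T|\eta-\zeta|$. The minimax risk of a class $\mathcal C$ is
$$\mathcal R(\mathcal C)=\inf_{\hat\eta}\sup_{\eta\in\mathcal C}\mathbb E_\eta\|\hat\eta-\eta\|_{1,T},$$
where $\hat\eta$ ranges over all functions of the data. Our bounds involve the *effective number of sites*
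$$s_*=s/H_{n-1}.$$

## 3. Main Results

### 3.1. A quadratic bound on the KL divergence

Let $D(\eta\|\zeta)$ be the Kullback–Leibler divergence between $\xi_n^\eta$ and $\xi_n^\zeta$. The bound in [17, Theorem 1] is linear in $c^\eta-c^\zeta$ and requires one history to dominate the other. We need a bound that is quadratic and allows the histories to cross.

**Theorem 1.** *If $\eta$ and $\zeta$ take values in $[A,B]$, then*
$$D(\eta\|\zeta)\le\frac{B}{4A^3H_{n-1}}\Big(\sum_{m=2}^n18^m\,|c_m^\eta-c_m^\zeta|\Big)^2 .$$

### 3.2. Stability for piecewise-constant models

Fix $0<t_0<T$, $0<\varepsilon<M$, and a known recent history $\eta_0$ on $[0,t_0)$. For $J\ge1$, let $\mathcal H_J$ consist of the histories that equal $\eta_0$ on $[0,t_0)$ and satisfy
$$\eta(t)=N_j\quad\text{for } t_j\le t<t_{j+1},\qquad j=0,\dots,J .$$
Here $N_0=\varepsilon$ and $t_{J+1}=\infty$. The sizes $N_1,\dots,N_J\in[\varepsilon,M]$ and the change points $t_1\le\dots\le t_J$ in $[t_0,\infty)$ are unknown. Let $\mathcal H_J^\uparrow$ be the subclass with $N_1\le\dots\le N_J$.

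As in [17], the recent past is known and its last size is a lower bound for all older sizes. Some known initial segment is needed to fix the scale, because $\eta(t)$ and $\kappa\eta(t/\kappa)$ have the same SFS. We allow $\eta_0\equiv\varepsilon$, and $M/\varepsilon$ may be close to one, so there need be no bottleneck. Other values of $N_0$ are covered in Corollary 5.

Define
$$u_0=\int_0^{t_0}\frac{dt}{\eta_0(t)},\qquad U=u_0+\frac{T-t_0}{\varepsilon}=\max_{\eta\in\mathcal H_J}R_\eta(T).$$
Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $(\eta_0,t_0,T,\varepsilon,M)$. In particular they do not depend on $J$, $n$ or $s$.

**Theorem 2.** *Let $\eta,\zeta\in\mathcal H_J$, $\kappa>0$, and $\delta=\max_{2\le m\le 2J+2}|c_m^\eta-\kappa c_m^\zeta|$. Then*
$$\|\eta-\zeta\|_{1,T}\le\frac CJ\log\big(1+e^{UJ}\delta^{1/(2J-1)}\big).$$

No separation between change points or between sizes is assumed.

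### 3.3. Matching minimax bounds

Set
$$\Psi=\min\Big\{1,\ \frac1J\log\big(1+e^{UJ}s_*^{-1/(4J-2)}\big)\Big\}.$$
Our main result is the following.

**Theorem 3.** *For all $J\ge1$, $n\ge2$ and $s\ge1$,*
$$\mathcal R(\mathcal H_J)\asymp\begin{cases}\Psi,& n\ge 2J+2,\\ 1,& n\le 2J+1.\end{cases}$$

The histories used for this lower bound oscillate. Most of the difficulty remains when oscillation is forbidden.

**Theorem 4.** *For all $J\ge1$, $n\ge 2J+2$ and $s\ge 1$,*
$$c\,\Psi\max\{1/J,\Psi^2\}\le\mathcal R(\mathcal H_J^\uparrow)\le C\Psi .$$

**Corollary 5.** *Let $n\ge2J+2$. The following hold for $\mathcal H_J$, for $\mathcal H_J^\uparrow$, and for the variant of $\mathcal H_J$ in which $N_0$ is any fixed number in $[\varepsilon,M)$.*

*(a) For fixed $J$, the minimax risk is of order $\min\{1,s_*^{-1/(4J-2)}\}$, with constants depending also on $J$ and $N_0$.*

*(b) Along any sequence of triples $(J,n,s)$ with $s_*\to\infty$, the minimax risk tends to zero if and only if*
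$$\limsup\frac{J}{\sqrt{\log s_*}}\le\frac1{2\sqrt U}.$$

We finally return to the families of [17]. There $\eta_0$ is piecewise constant and ends with a bottleneck of size $\varepsilon$ and duration $\tau_B$. For $t\ge t_0$,
$$\eta(t)=N_*+\Delta\sum_{j=0}^{J-1}\omega_j\mathbf 1\{t\ge t_0+j\tau_A\},\qquad\omega\in\{0,1\}^J,$$
where $\varepsilon<N_*<M$ and $t_0+J\tau_A\le T$. Terhorst and Song take $\varepsilon=\tau_B/\log s$ and tune the step $\Delta$, subject to $\eta<M$. They obtain a lower bound of order $J\tau_A\tau_B/\log s$ for $J>8$, and one of order $(T-t_0)\tau_B/\log s$ for the union over $J$. Let $\mathcal F_J\subset\mathcal H_J^\uparrow$ be this family with $\Delta=(M-N_*)/(2J)$.

**Theorem 6.** *(a) Let $\varepsilon=\tau_B/\log s$, with the other epochs of $\eta_0$ fixed. For all sufficiently large $s$, uniformly in $n$ and $J$,*
$$\mathcal R(\mathcal F_J)\ge (M-N_*)J\tau_A/16 .$$

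*(b) Let $\varepsilon$ be fixed, and take $\tau_A=(T-t_0)/J$ in $\mathcal F_J$. Then $\mathcal R(\bigcup_J\mathcal F_J)\ge c$ for all $n$ and $s$, where $c>0$ may also depend on $N_*$.*

## 4. Discussion

The closest earlier work is that of Terhorst and Song [17], whose sampling model and loss we have kept. Our results answer their question about the rate $1/\log s$ in the negative. With a fixed range of sizes and a fixed number of epochs, the rate is polynomial. If the bottleneck deepens as in their proof, or the number of epochs is unrestricted, the risk does not tend to zero. Theorem 3 describes the transition as the number of epochs grows. For example, at $J=\lfloor\sqrt{\log s_*/(4U)}\rfloor$ the risk is of order $1/\sqrt{\log s_*}$.

A second line of work concerns identifiability. Myers, Fefferman and Patterson [12] used Müntz–Szász theory to show that the SFS does not determine a general history. Theorem 6(b) and part of Theorem 4 rest on the same phenomenon. The compactly supported annihilating functions that they use are of a classical kind [11]. Bhaskar and Song [2] used Descartes' rule of signs to show that $n\ge2K$ sequences identify a history with $K$ constant pieces, and observed that this count is tight. The boundary $n=2J+2$ in Theorem 3 is theirs, and Theorem 2 is a quantitative form of their result. Baharian and Gravel [1] bounded likelihood differences and constructed plausible histories with nearly identical spectra. The geometry of the set of attainable spectra is studied in [14, 15]. Limits on inference from exact coalescence times, which are a different kind of data, appear in [8, 7, 9]. We know of no earlier matching minimax bounds for the SFS.

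The exponent $1/(4J-2)$ also governs the estimation of mixtures with $J$ components, as shown by Heinrich and Kahn [5] and Wu and Yang [19]. We borrow moment matching and moment fitting from that literature. The factor $e^{UJ}$ and the threshold at $\sqrt{\log s_*}$ come from the quadratic growth of the coalescence rates $\lambda_j$. Lemma 7 below combines two familiar devices from approximation theory: comparison of interpolants by counting zeros (see [3]), and removal of a small exceptional set as in Cartan's lemma.

The dependence on $n$ has a simple reading. Once $n\ge 2J+2$, further sequences mostly contribute rare variants, which say little about times before $t_0$. If $s$ is held fixed, they dilute the informative sites by a factor of order $\log n$.

Some questions remain. Our estimator uses the value of $J$, and we make no claim about the cost of computing it. We have not optimized the constants. For monotone histories we have found the exponent and the threshold, but the two bounds in Theorem 4 do not match uniformly in $J$.

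## 5. Proofs

Throughout, $d=2J$ and $q=2J-1$, and $|E|$ is the Lebesgue measure of a set $E$. We use three standard tools.

*Descartes' rule* (see [3]). A nonzero sum $\sum_{j=1}^kp_je^{-\beta_ju}$ with $\beta_1<\dots<\beta_k$ has no more real zeros, counted with multiplicity, than $(p_j)$ has sign changes. So interpolation by such sums at $k$ points is uniquely solvable. Also, for any $k-1$ points there is such a sum with simple zeros there and no other zeros, and its coefficients strictly alternate in sign. We also use the lemma behind the rule: multiplying a nonzero real polynomial by $x-x_0$, with $x_0>0$, adds at least one sign change to its coefficients.

*The Hobby–Rice theorem* [6]. Given $k$ integrable real functions on a bounded interval, there is a $\pm1$-valued step function with at most $k$ sign changes that is orthogonal to all of them.

*Le Cam's bound*, combined with Pinsker's inequality [18, Chapter 2]. For $\eta,\zeta\in\mathcal C$,
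$$sD(\eta\|\zeta)\le\tfrac12\quad\Longrightarrow\quad\mathcal R(\mathcal C)\ge\tfrac14\|\eta-\zeta\|_{1,T}. \tag{3}$$

### Proof of Theorem 1

Tavaré's formula [16] states that, for $2\le k\le n$,
$$\mathbb P(A_n(u)=k)=\sum_{m=k}^n(-1)^{m-k}\frac{(2m-1)(k+m-2)!}{k!\,(k-1)!\,(m-k)!}\Big(\prod_{i=0}^{m-1}\frac{n-i}{n+i}\Big)e^{-\lambda_{m-1}u}.$$
Substituting in (1) gives the representation $\gamma_{n,b}^\eta=\sum_{m=2}^nW_{n,b,m}c_m^\eta$ of [13]. The ratio of binomial coefficients in (1) is at most $(k-1)/(n-1)$, so
$$|W_{n,b,m}|\le\frac{2m}{n-1}\sum_{k=2}^m\frac{(k+m-2)!}{(k-1)!\,(k-2)!\,(m-k)!}\le\frac{4m^3\,3^{2m-3}}{n-1}\le\frac{18^m}{n-1}.$$
The middle step holds because each summand is $k+m-2$ times a trinomial coefficient of order $k+m-3$. Thus $|\gamma^\eta_{n,b}-\gamma^\zeta_{n,b}|\le S/(n-1)$, where $S$ is the sum in the theorem.

The KL divergence is at most the $\chi^2$ divergence. The latter equals $(L_n^\zeta/L_n^\eta)^2$ times the variance of $\gamma^\eta_{n,b}/\gamma^\zeta_{n,b}$ when $b$ has law $\xi_n^\zeta$. Bounding this variance by the second moment about $1$ and using (2),
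$$D(\eta\|\zeta)\le\frac{L_n^\zeta}{(L_n^\eta)^2}\sum_b\frac{(\gamma^\eta_{n,b}-\gamma^\zeta_{n,b})^2}{\gamma^\zeta_{n,b}}\le\frac{B}{2A^2H_{n-1}}\cdot\frac{S^2}{(n-1)^2}\cdot\frac{n(n-1)}{4A}.$$
The claim follows from $n\le2(n-1)$. ∎

### Proof of Theorem 2

We begin with an interpolation estimate. Fix nodes $0\le v_1<\dots<v_d$, and put $v_{d+1}=\infty$ and $I_k=[v_k,v_{k+1})$. For $1\le j\le d$, let $\mu_j$ be the unique signed measure on the nodes such that
$$\int e^{-\lambda_iv}d\mu_j(v)=\mathbf 1\{i=j\},\qquad 1\le i\le d.$$
Define
$$f_j(u)=\mu_j([0,u]),\qquad F_j(u)=\int_0^uf_j,\qquad\Lambda(u)=\sum_{j=1}^d|f_j(u)|.$$

**Lemma 7.** *(a) For each $y\in(0,1]$ there is a set $E_y$ with $|E_y|\le6y/J$ such that*
$$\Lambda(u)\le e^{\lambda_du}(1000/y)^q\qquad\text{for all } u\in[0,\infty)\setminus E_y.$$

*(b) For all $j$ and all $k<d$, we have $|F_j|\le|I_k|\,|f_j|$ on $I_k$.*

*Proof.* All these functions vanish before $v_1$. Let $u\in I_k$. Let $P(v)=\sum_{j=1}^dp_je^{-\lambda_jv}$ equal $1$ at $v_1,\dots,v_k$ and $0$ at the other nodes. Then $f_j(u)=\int P\,d\mu_j=p_j$.

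We claim that every $|p_j|$ increases when one of $v_1,\dots,v_k$ moves right, or one of $v_{k+1},\dots,v_d$ moves left, as long as the order of the nodes is kept.

By Rolle's theorem and $P(\infty)=0$, the derivative $P'$ vanishes in $(v_i,v_{i+1})$ for each $i\in\{1,\dots,d\}\setminus\{k\}$. By Descartes' rule these $d-1$ zeros are simple and there are no others. Since $P$ falls from $1$ to $0$ across $I_k$,
$$\operatorname{sgn}P'(v_i)=\begin{cases}(-1)^{k-i+1},&i\le k,\\(-1)^{k-i},&i>k.\end{cases}$$
The coefficients of $P'$ alternate, and its sign near $-\infty$ is that of $P'(v_1)$. Hence $p_j$ is nonzero, with sign $(-1)^{k-1+d-j}$.

Let $Q_i$ be the sum of the same form that equals $1$ at $v_i$ and $0$ at the other nodes. It has $i-1$ zeros to the left of $v_i$, so its $j$th coefficient has sign $(-1)^{i-1+d-j}$. Differentiating the interpolation conditions gives $\partial P/\partial v_i=-P'(v_i)Q_i$. Therefore $\partial p_j/\partial v_i$ has the sign of $p_j$ for $i\le k$, and the opposite sign for $i>k$. This proves the claim.

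(a) Put $\rho=y/\lambda_d$. Let $E_y$ be the set of $u$ such that, for some integer $i\ge1$, the interval $(u-i\rho,u+i\rho)$ contains at least $i$ nodes. Disjoint intervals of this kind have total length at most $2\rho d$. The Vitali covering lemma gives $|E_y|\le6\rho d\le6y/J$.

Let $u\in I_k\setminus E_y$ and put $v_i^*=u+(i-k)\rho$. Then $v_i\le v_i^*$ for $i\le k$, and $v_i\ge v_i^*$ for $i>k$. Moving the nodes linearly to the $v_i^*$ shows that $|p_j|\le|p_j^*|$, where $P^*=\sum_j p_j^*e^{-\lambda_jv}$ is the interpolant for the new nodes.

Put $x_j=e^{-\lambda_j\rho}\in[1/e,1]$ and write $\prod_{l\ne j}(x-x_l)=\sum_{i=1}^d\alpha_ix^{i-1}$, so that $\sum_i|\alpha_i|\le2^q$. Since the $v_i^*$ are equally spaced,
$$\Big|p_j^*e^{-\lambda_jv_1^*}\prod_{l\ne j}(x_j-x_l)\Big|=\Big|\sum_i\alpha_iP^*(v_i^*)\Big|\le2^q .$$
Now $|x_j-x_l|\ge\rho|\lambda_j-\lambda_l|/e$, and
$$\prod_{l\ne j}|\lambda_j-\lambda_l|=\prod_{l\ne j}\frac{|j-l|(j+l+1)}2\ge\frac{(j-1)!\,(d-j)!\,q!}{2^q}\ge\frac{(q!)^2}{4^q}\ge\Big(\frac{q^2}{4e^2}\Big)^q .$$
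Using $\lambda_d\le3q^2$ and $v_1^*\le u$, we get $|p_j|\le e^{\lambda_du}(24e^3/y)^q$. Summing over $j$ proves (a), since $d\le2^q$ and $48e^3<1000$.

(b) We have $\mathcal LF_j(\lambda_i)=0$ for the $d-1$ indices $i\ne j$. So $F_j$ has at least $d-1$ sign changes. Otherwise a combination of these exponentials would have the same sign pattern as $F_j$, and could not be orthogonal to it.

On the other hand, $F_j$ is continuous and vanishes up to $v_1$. On each $I_k$ it is affine, with nonzero slope because $p_j\ne0$. It must therefore have a zero in each of $I_2,\dots,I_d$, and it has the zero $v_1$ in $I_1$. This gives (b). ∎

We now prove the theorem. Choose nodes $u_0\le v_1<\dots<v_d$ that include the rescaled change points of both $\eta$ and $\zeta$. Put $f=g_\eta-g_\zeta$ and $F(u)=\int_0^uf$. The function $f$ vanishes on $[0,v_1)$, and both $g_\eta$ and $g_\zeta$ are constant on each $I_k$.

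*Step 1: removing the scale factor.* The function $\phi=g_\eta-\kappa g_\zeta$ equals $(1-\kappa)g_\eta$ on $[0,v_1)$ and is constant on each $I_k$. So, for some $r\le d$, there is a nonzero $P(u)=\sum_{j=1}^{r+1}p_je^{-\lambda_ju}$ with zeros at $r$ of the nodes such that $\phi P$ does not change sign.

As a polynomial in $x=e^{-u}$, it factors as $P=Q(x)\prod_{i=1}^r(x-x_i)$ with $0<x_i\le e^{-u_0}$. The coefficients of $P$ have at most $r$ sign changes, so those of $Q$ have none. Normalize them to be nonnegative with $Q(1)=1$. Then $\sum_j|p_j|\le2^d$, and
$$|P(u)|\ge(e^{-u_0/2}-e^{-u_0})^d\,e^{-\lambda_{d+1}u}\qquad\text{for }0\le u\le u_0/2 .$$
Since $|\mathcal L\phi(\lambda_j)|\le\delta$ for $j\le d+1$,
$$|1-\kappa|\int_0^{u_0/2}g_\eta|P|\le\Big|\int_0^\infty\phi P\Big|\le2^d\delta .$$
Hence $|1-\kappa|\le C^J\delta$. As $f=\phi-(1-\kappa)g_\zeta$, after enlarging $C$ we obtain
$$\delta_1:=\max_{j\le d}\lambda_j|\mathcal Lf(\lambda_j)|\le C^J\delta . \tag{4}$$

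*Step 2: returning to the original time scale.* The jump measure of $f$ is supported on the nodes, and its integral against $e^{-\lambda_jv}$ is $\lambda_j\mathcal Lf(\lambda_j)$. So $f=\sum_j\lambda_j\mathcal Lf(\lambda_j)f_j$. With Lemma 7(b), this gives
$$|f|\le\min\{M,\delta_1\Lambda\},\qquad |F|\le|I_k|\,\delta_1\Lambda\ \text{ on }I_k\quad(k<d). \tag{5}$$

For $u\ge u_0$ put $u'=R_\zeta(G_\eta(u))$. At time $t=G_\eta(u)$ we have $\eta(t)=g_\eta(u)$ and $\zeta(t)=g_\zeta(u')$. Also $|u'-u|\le|F(u)|/\varepsilon$, because $F=G_\eta-G_\zeta$. Changing variables,
$$\|\eta-\zeta\|_{1,T}\le M\int_0^U|f|+M^2|Z|,\qquad Z=\{u\in[u_0,U]:g_\zeta(u')\ne g_\zeta(u)\}.$$

Each $u\in Z$ lies in some $I_k$, within distance $|F(u)|/\varepsilon$ of an endpoint. If $I_k\subset[0,U]$, then (5) and the constancy of $\Lambda$ on $I_k$ give
$$|Z\cap I_k|\le\int_{I_k}\min\{1,2\delta_1\Lambda/\varepsilon\}.$$
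At most one other $I_k$ meets $[0,U]$, and for it $|Z\cap I_k|\le(2/\varepsilon)\int_0^U|f|$. Therefore
$$\|\eta-\zeta\|_{1,T}\le C\int_0^U\min\{1,\delta_1\Lambda(u)\}\,du . \tag{6}$$

*Step 3: bounding the integral.* We may assume $\delta_1>0$. Put
$$z=1000\,(\delta_1e^{\lambda_dU})^{1/q},\qquad\ell=\frac{\log(1+2z)}J,\qquad z_*=\frac z{1+2z}.$$
The range $u>U-\ell$ contributes at most $\ell$ to the integral in (6). Let $V=[0,U-\ell]$, which may be empty. Since $\lambda_d/q\ge J$, Lemma 7(a) gives $\delta_1\Lambda\le(z_*/y)^q$ on $V\setminus E_y$. Taking $y=z_*x^{-1/q}$ yields
$$|\{u\in V:\delta_1\Lambda(u)>x\}|\le6z_*x^{-1/q}/J\qquad\text{for }x\ge z_*^q. \tag{7}$$

If $J\ge2$, then $q\ge3$. Integrating (7) over $x\le1$ and using $z_*\le1/2$,
$$\int_V\min\{1,\delta_1\Lambda\}\le Uz_*^q+9z_*/J\le Cz_*/J .$$
If $J=1$, then $\Lambda$ takes at most two nonzero values. By (7), each contributes at most $\max\{6,U\}z_*$ to $\int_V\delta_1\Lambda$, so the same bound holds.

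Since $z_*\le\log(1+2z)$, the right side of (6) is at most $CJ^{-1}\log(1+2z)$. By (4) and $\lambda_d/q\le J+2$, we have $z\le Ce^{UJ}\delta^{1/q}$. The theorem follows because $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$ and $x\ge0$. ∎

### Proof of Theorem 3: upper bound

The risk is always at most $MT$, so assume $n\ge2J+2$.

Apply binomial inversion to (1) with sample size $m$, using $m-b-1$ as the index. The integral with $k=m$ is $c_m^\eta$, and we find
$$c_m^\eta=\frac1m\sum_{i=1}^{m-1}(-1)^{i-1}\binom{m-2}{i-1}\gamma^\eta_{m,i}.$$
For $m\le n$, let $\pi_{m,i}(b)=\binom bi\binom{n-b}{m-i}/\binom nm$. Taking a uniform subsample of $m$ sequences shows that $\gamma^\eta_{m,i}=\sum_b\pi_{m,i}(b)\gamma^\eta_{n,b}$ for $1\le i<m$.

For $2\le m\le2J+2$, define
$$\psi_m(b)=\frac1m\sum_{i=1}^{m-1}(-1)^{i-1}\binom{m-2}{i-1}\pi_{m,i}(b),\qquad Y_m=\sum_b\psi_m(b)\hat\xi_{n,b}.$$
Then $\mathbb E_\eta Y_m=c_m^\eta/L_n^\eta$. Since $\sum_{i=1}^{m-1}\pi_{m,i}(b)\le1$, we have $\psi_m(b)^2\le4^mm^{-2}\sum_{i=1}^{m-1}\pi_{m,i}(b)$. By (2),
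$$\operatorname{Var}_\eta Y_m\le\frac{4^mL_m^\eta}{m^2sL_n^\eta}\le\frac{C4^m}{sH_{n-1}} .$$

Let $\mathcal E(\zeta)=\max_{2\le m\le 2J+2}|Y_m-c_m^\zeta/L_n^\zeta|$. Our estimator is any $\hat\eta\in\mathcal H_J$ with
$$\mathcal E(\hat\eta)\le\inf_{\zeta\in\mathcal H_J}\mathcal E(\zeta)+(sH_{n-1})^{-1/2}.$$
The data take finitely many values, so measurability is automatic.

Apply Theorem 2 with $\zeta=\hat\eta$ and $\kappa=L_n^\eta/L_n^{\hat\eta}$. Then
$$\delta\le L_n^\eta\big(2\mathcal E(\eta)+(sH_{n-1})^{-1/2}\big),$$
and the variance bound gives $\mathbb E_\eta\delta\le C4^Js_*^{-1/2}$. The bound in Theorem 2 is increasing and concave in $\delta$, and $(C4^J)^{1/q}$ is bounded in $J$. Jensen's inequality and the trivial bound $MT$ now give $\mathbb E_\eta\|\hat\eta-\eta\|_{1,T}\le C\Psi$. ∎

### Proof of Theorem 3: lower bound

The first lemma gives a window within which suitable differences between histories cannot be detected.

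**Lemma 8.** *There is a constant $0<c_0\le\min\{1,(T-t_0)/M\}$ with the following property. Let $h=c_0\Psi$ and $w=U-Mh/\varepsilon$, so that $w\ge u_0$. Suppose that $\eta,\zeta\in\mathcal H_J$, that $f=g_\eta-g_\zeta$ vanishes outside $[w,w+h]$, and that $\mathcal Lf(\lambda_j)=0$ for $1\le j\le2J-2$. Then $sD(\eta\|\zeta)\le1/2$.*

*Proof.* Let $j\ge q$ and $x\ge0$. The divided difference of $\lambda\mapsto e^{-\lambda x}$ at $\lambda_1,\dots,\lambda_{q-1},\lambda_j$ has absolute value at most $x^{q-1}/(q-1)!$. Integrate it against $f(w+x)$. Only the term belonging to $\lambda_j$ survives, so
$$|\mathcal Lf(\lambda_j)|\le Me^{-\lambda_jw}\,\frac{h^q}{q!}\prod_{i<q}(\lambda_j-\lambda_i)\le Me^{-\lambda_jw}\,\frac{j^{2q}h^q}{q!}.$$
For $j=q+r$ we have $j^{2q}\le q^{2q}e^{2r}$ and $\lambda_j\ge qJ+r^2/2$. Hence
$$\sum_{j\ge q}18^{j+1}|\mathcal Lf(\lambda_j)|\le18M\,(18e\,qh\,e^{-Jw})^q\sum_{r\ge0}(18e^2)^re^{-u_0r^2/2}.$$
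The last series converges. By Theorem 1 there is a constant $C_1$, independent of $c_0$, such that
$$sD(\eta\|\zeta)\le\tfrac12s_*\big(C_1Jh\,e^{JhM/\varepsilon}e^{-UJ}\big)^{2q}.$$
Now $C_1xe^{xM/\varepsilon}\le e^{(C_1+M/\varepsilon)x}-1$ for $x\ge0$. If $c_0\le1/(C_1+M/\varepsilon)$, the definition of $\Psi$ therefore gives $C_1Jh\,e^{JhM/\varepsilon}\le e^{UJ}s_*^{-1/(2q)}$, which proves the lemma. ∎

The second lemma shares $2J$ jumps between two histories and keeps them apart in the original time scale. Let $g_0$ be the rescaled form of the history that equals $\eta_0$ before $t_0$ and $\varepsilon$ afterwards. Put $\beta=\min\{1/8,(M-\varepsilon)/(5\varepsilon)\}$.

**Lemma 9.** *Let $h>0$ and $u_0\le w\le U-Mh/\varepsilon$. Let $\sigma:[0,\infty)\to[-1,1]$ be a right-continuous step function with at most $2J$ jumps, such that*

- *$\sigma$ equals a constant $\sigma_0\in[-1/4,1/4]$ on $[0,w)$;*
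- *$|\sigma|=1$ on $[w,w+h)$, and $\sigma(w)=1$;*
- *$\sigma$ is constant on $[w+h,\infty)$.*

*Put $\kappa=1-\beta\sigma_0$. Then there are $\eta,\zeta\in\mathcal H_J$ with*
$$g_\eta-\kappa g_\zeta=\beta\sigma g_0,\qquad\|\eta-\zeta\|_{1,T}\ge\beta\varepsilon^2h/2 .$$

*Proof.* Number the jumps of $\sigma$ from the left, so that jump 1 is at $w$. On $[w,\infty)$ write $\sigma=\sigma_1-\sigma_2$, with $\sigma_1(w)=1$ and $\sigma_2(w)=0$. Assign jumps $3,\dots,J+1$ to $\sigma_1$, and assign jump $2$ and jumps $J+2,\dots,2J$ to $-\sigma_2$, as far as these jumps exist.

On $[w,w+h)$ we then have $\sigma_1\in\{1,3\}$ and $\sigma_2\in\{0,2,4\}$. Afterwards $\sigma_1\in[1,3]$ and $\sigma_2\in[0,4]$. Let $g_\eta=g_\zeta=g_0$ before $w$, and set
$$g_\eta=\varepsilon\big(1+\beta(\sigma_1-\sigma_0)\big),\qquad g_\zeta=\varepsilon(1+\beta\sigma_2/\kappa)\qquad\text{on }[w,\infty).$$
Each function has at most $J$ jumps in $[w,\infty)$. Since $|1/\kappa-1|\le1/31$, their values there lie in $[\varepsilon,M]$. So $\eta,\zeta\in\mathcal H_J$, and the stated identity holds.

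Every value of $g_\eta$ on $[w,w+h)$ differs from every value of $g_\zeta$ on that window by at least
$$\beta\varepsilon(1-1/4-4/31)\ge\beta\varepsilon/2.$$
In original time, the window starts at the same moment for both histories, no later than $T-Mh$. It lasts at least $\varepsilon h$ for both. This proves the distance bound. ∎

*The case $n\ge2J+2$.* Take $h$ and $w$ from Lemma 8. By the Hobby–Rice theorem there is a $\pm1$-valued $\sigma$ on $[w,w+h)$, with at most $2J-2$ sign changes, that is orthogonal to $e^{-\lambda_ju}$ for $j\le2J-2$. Choose its sign so that $\sigma(w)=1$, and extend it by zero. Lemma 9 applies with $\kappa=1$, and the resulting pair satisfies the hypotheses of Lemma 8. By (3), $\mathcal R(\mathcal H_J)\ge c\Psi$.

*The case $n\le2J+1$.* Take $w=u_0$ and $h=\min\{t_0/(4\varepsilon),(T-t_0)/M\}$. For $1\le j\le2J$ define
$$\varphi_j(u)=\begin{cases}\int_0^wg_0(x)e^{-\lambda_jx}dx,&w-1\le u<w,\\ \varepsilon e^{-\lambda_ju},&w\le u<w+h,\\ \int_{w+h}^\infty\varepsilon e^{-\lambda_jx}dx,&w+h\le u\le w+h+1.\end{cases}$$
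Let $\tilde\sigma$ be a Hobby–Rice function for the $\varphi_j$. Put $\sigma=\tilde\sigma$ on $[w,w+h)$. On $[0,w)$ and on $[w+h,\infty)$, let $\sigma$ be the mean of $\tilde\sigma$ over the left and the right unit interval, respectively. Averaging does not increase the number of jumps, so $\sigma$ has at most $2J$. By construction, $\mathcal L(\sigma g_0)(\lambda_j)=0$ for $j\le2J$. We may assume $\sigma(w)=1$.

To bound $\sigma_0$, consider $P(u)=3e^{-3(u-w-h)}-e^{-(u-w-h)}$. It is orthogonal to $\sigma g_0$ because $\lambda_1=1$ and $\lambda_2=3$. It has integral zero over $[w+h,\infty)$, and it is positive and decreasing on $[0,w+h]$. As $\int_0^wg_0=t_0$, we get $|\sigma_0|t_0P(w)\le\varepsilon hP(w)$. Thus $|\sigma_0|\le1/4$.

Lemma 9 now gives $\eta,\zeta\in\mathcal H_J$ at distance at least $c$, with $c_m^\eta=\kappa c_m^\zeta$ for $2\le m\le2J+1$. They have the same SFS, and (3) completes the proof. ∎

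### Proof of Theorem 4

The upper bound follows from Theorem 3. For the lower bound we need a comparison of the two time scales.

**Lemma 10.** *Suppose that $\eta$ and $\zeta$ equal $\eta_0$ before $t_0$, and are nondecreasing with values in $[\varepsilon,M]$ on $[t_0,\infty)$. Then*
$$\int_0^{R_\eta(T)}|g_\eta-g_\zeta|\le C\|\eta-\zeta\|_{1,T}.$$

*Proof.* For $u_0\le u\le R_\eta(T)$, let $u'=R_\zeta(G_\eta(u))$. Then $u'\ge u_0$ and $|u'-u|\le r:=\|\eta-\zeta\|_{1,T}/\varepsilon^2$. Over this range, the integral of $|g_\eta(u)-g_\zeta(u')|$ is at most $\|\eta-\zeta\|_{1,T}/\varepsilon$. By monotonicity, the integral of $|g_\zeta(u')-g_\zeta(u)|$ is at most
$$\int_{u_0}^\infty\big[g_\zeta(u+r)-g_\zeta(\max\{u-r,u_0\})\big]du\le2Mr .$$
Adding the two bounds proves the lemma. ∎

We also need a way to add zeros to a Laplace transform. Fix $\ell>0$ and put $\ell_j=\ell j^{-3/2}$. For a function $f$ on $\mathbb R$ with compact support in $[0,\infty)$, define
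$$(S_jf)(u)=f(u-\ell_j)-e^{-\lambda_j\ell_j}f(u). \tag{8}$$
This multiplies $\mathcal Lf(\lambda)$ by $e^{-\lambda\ell_j}-e^{-\lambda_j\ell_j}$. So it keeps all zeros of $\mathcal Lf$ and adds one at $\lambda_j$. It extends the support to the right by at most $\ell_j$.

We have $\lambda_j\ell_j\ge\ell\sqrt j/2$, and both products $\prod_j(1\pm e^{-\ell\sqrt j/2})$ converge to positive limits. By the triangle inequality, any product of distinct $S_j$ therefore changes a translation-invariant seminorm by a factor between two positive constants that depend only on $\ell$.

Now take $h$ and $w$ from Lemma 8, and let $k=\min\{2J-2,\lceil16/h^2\rceil\}$. Let $f_0$ be a Hobby–Rice function on $[w,w+h/2)$ for $e^{-\lambda_1u},\dots,e^{-\lambda_ku}$, extended by zero. Its $L_1$ norm is $h/2$ and its total variation is at most $2(k+1)$.

Apply $S_j$ to $f_0$ for all $k<j\le2J-2$, with $\ell=1$. If there are any such $j$, their shifts sum to at most $2/\sqrt k\le h/2$. We obtain a nonzero step function $f$ supported in $[w,w+h]$, with $\mathcal Lf(\lambda_j)=0$ for $1\le j\le2J-2$, and
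$$\frac{\|f\|_1}{\operatorname{TV}(f)}\ge\frac{ch}{k+1}\ge c'h\max\{1/J,h^2\}. \tag{9}$$

It remains to reduce the number of jumps. Consider the signed measures $\mu$ on the jump set of $f$ that have total variation at most one and annihilate the $2J-1$ functions $1,e^{-\lambda_1u},\dots,e^{-\lambda_{2J-2}u}$. They form a polytope containing $df/\operatorname{TV}(f)$. The convex functional $\int|\mu([0,u])|\,du$ attains its maximum at a vertex $\mu$, and this maximum is at least the ratio in (9).

The vertex has at most $2J$ atoms. Otherwise some nonzero measure $\nu$ on its atoms would satisfy the $2J-1$ constraints together with $\sum_v\operatorname{sgn}(\mu\{v\})\,\nu\{v\}=0$. Then $\mu\pm x\nu$ would lie in the polytope for small $x>0$.

By Descartes' rule, the weights of a nonzero measure annihilating these functions have at least $2J-1$ sign changes. So $\mu$ has exactly $2J$ atoms with alternating signs, and its positive and negative parts $\mu_\pm$ have $J$ atoms each. Define
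$$g_\eta(u)=g_0(u)+(M-\varepsilon)\mu_+([0,u]),\qquad g_\zeta(u)=g_0(u)+(M-\varepsilon)\mu_-([0,u]).$$
Then $\eta,\zeta\in\mathcal H_J^\uparrow$, the hypotheses of Lemma 8 hold, and $w+h\le R_\eta(T)$. Lemma 10, (9) and (3) give the lower bound. ∎

### Proof of Corollary 5

Consider first $\mathcal H_J$ and $\mathcal H_J^\uparrow$. Part (a) is immediate from Theorems 3 and 4. By the same theorems, the risk tends to zero exactly when $\Psi\to0$.

By passing to subsequences, we may assume that $J$ is constant or that $J\to\infty$. In the first case both conditions in (b) hold. In the second, put $\theta=U-\log s_*/(J(4J-2))$. Then $\Psi=\min\{1,J^{-1}\log(1+e^{J\theta})\}$, and
$$\max\{\theta,0\}\le J^{-1}\log(1+e^{J\theta})\le\max\{\theta,0\}+J^{-1}\log2 .$$
Thus $\Psi\to0$ if and only if $\limsup\theta\le0$, which is the condition in (b).

Now let $N_0\in[\varepsilon,M)$. The proofs of Theorem 2 and of the upper bound in Theorem 3 never use $N_0=\varepsilon$, so the upper bound is unchanged. The class contains the version of $\mathcal H_J$ with $\varepsilon$ replaced by $N_0$, which gives the lower bound in (a). For $J\ge2$ it also contains $\mathcal H_{J-1}$, by taking $t_1=t_0$ and $N_1=\varepsilon$. This gives necessity in (b). ∎

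### Proof of Theorem 6

(a) Let $\eta$ and $\zeta$ correspond to $\omega\equiv0$ and $\omega\equiv1$. Then
$$\|\eta-\zeta\|_{1,T}\ge\Delta\tau_AJ(J+1)/2\ge(M-N_*)J\tau_A/4 .$$
Since $u_0\ge\tau_B/\varepsilon=\log s$, we have $|c_m^\eta-c_m^\zeta|\le Ms^{-\lambda_{m-1}}\le Ms^{-(m-1)}$. For large $s$, Theorem 1 applies with $A=\tau_B/\log s$ and a fixed $B$. It gives $sD(\eta\|\zeta)=O((\log s)^3/s)$, uniformly in $n$ and $J$. Now apply (3).

(b) Put $\alpha=\Delta/\tau_A=(M-N_*)/(2(T-t_0))$. Call a history *admissible* if it equals $\eta_0$ before $t_0$, equals $N_*$ at $t_0$, is nondecreasing and $\alpha$-Lipschitz on $[t_0,T]$, and is constant on $[T,\infty)$.

Round the values of an admissible history at the times $t_0+j\tau_A$, $0\le j<J$, down to the grid $N_*+\Delta\mathbb Z$. Successive rounded values differ by $0$ or $\Delta$, so they define a member of $\mathcal F_J$. These members converge uniformly to the given history as $J\to\infty$. For fixed $n$ their spectra converge as well, by dominated convergence in $c_m^\eta=\int_0^\infty e^{-\lambda_{m-1}R_\eta(t)}dt$. By (3), it suffices to find two admissible histories with the same SFS whose distance is bounded below independently of $n$.

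Let $\eta$ be the admissible history of slope $\alpha/2$ on $[t_0,T]$, and put $u_1=R_\eta(T)$. Fix a nonzero Lipschitz function $\varphi$ on $\mathbb R$ with integral zero, supported in the first half of $[u_0,u_1]$. Use (8) with $\ell=(u_1-u_0)/6$, and let $f=S_{n-1}\cdots S_1\varphi$. Then $f$ is supported in $[u_0,u_1]$, has integral zero, and satisfies $\mathcal Lf(\lambda_j)=0$ for $1\le j<n$. Its supremum norm and Lipschitz constant are at most $C$, and $\|f\|_1\ge c$, uniformly in $n$.

Define $\zeta$ by $g_\zeta=g_\eta+xf$, where $x>0$ is small. Since $\int f=0$, we have $G_\zeta(u_1)=T$. On $[t_0,T]$, the slope of $\zeta$ at time $G_\zeta(u)$ is $g_\zeta'(u)/g_\zeta(u)=\alpha/2+O(x)$ almost everywhere, uniformly in $n$. So $\zeta$ is admissible for some $x>0$ independent of $n$. The two histories have the same $c_2,\dots,c_n$, and hence the same SFS. Lemma 10 gives $\|\eta-\zeta\|_{1,T}\ge c$. ∎
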